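\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\title{Hitting Times to a Single Label Determine Every\\
Bounded-Degree Graph in Smoothed Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random walk starts at a known vertex of an unknown weighted graph, and we observe
only how many steps it takes to reach one fixed labeled vertex. We prove that
polynomially many such observations from each starting vertex recover the edge set of
every connected graph of bounded degree, in polynomial time, provided the edge weights
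carry independent noise of inverse-polynomial size. The transition probabilities are
recovered as well, except for those into vertices that lie in a small minimal violator
of Hall's condition. When there are no such vertices, the Fisher metric of the
hitting-time laws, which underlies Discriminative Random Walks, has an
inverse-polynomial spectral gap above its null space. We also prove three converses.
Without noise, the edge set is not determined. For estimating the transition
probabilities, the exponent of the polynomial must grow at least linearly with the
degree. An inverse-polynomial gap on $n$ vertices requires $\Omega(n/\log^2 n)$
starting vertices.
\end{abstract}

\section{Introduction}
Many methods for learning on a graph describe a vertex by how a random walk travels
from it to the labeled set. Discriminative Random Walks (DRWs)~\cite{callut} are one
example. Kimura~\cite{kimura} proposed to study them through the laws of the time
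needed to hit a class, viewed as a statistical manifold~\cite{amari} parametrized by
log-linear edge weights. The motivating question was which features of the weighted
graph these laws identify, and how sensitively.

Earlier work on recovering a graph from passage times uses exact laws or many targets.
De la Pe\~na, Gzyl and McDonald~\cite{dgm} recover a nearest-neighbour chain on the
integers from exact joint laws of hitting time and place. Bl{\aa}sten, Isozaki, Lassas
and Lu~\cite{bill} recover an unknown graph from the exact passage-time laws between
all pairs of an observed set, under a geometric ``two-points condition'', and leave
stability open. Gao, Li and Yang~\cite{gly} reconstruct vertex weights when the edge
weights are known. Mean hitting times or effective resistances between all pairs
determine the graph~\cite{wittmann,hoskins}, while return times to one vertex give
spectral information but do not determine it~\cite{bat}. With one target and all
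starting points, the laws form a Krylov matrix. As with walk
matrices~\cite{godsil,liu}, it determines the chain when it has full rank. This gives
no efficient procedure, because Krylov matrices of self-adjoint operators have rapidly
decaying singular values~\cite{bt}. We know of no earlier polynomial sample bound for
recovering a general bounded-degree graph from hitting times to one target.

We prove such a bound in the smoothed model of Spielman and Teng~\cite{st}. The graph
is arbitrary and only its weights are perturbed. We assume no expansion, girth or
diameter condition, and no source of randomness other than the weights of the existing
edges.

The proof rests on two facts. First, the law at a vertex is a shifted mixture of the
laws at its at most $\Delta$ neighbours. As in sparse recovery~\cite{de}, it is
therefore enough to control linear dependences among $2\Delta$ laws at a time.
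(Smoothed bounds of this type are also central to tensor decomposition~\cite{bcmv}.)
Second, although every law depends on every weight, a determinant of a few laws is a
rational function of bounded degree in the nearby weights. We bound a coefficient of
its numerator from below by degenerating the graph into a tree of blocks in which each
block affects only its descendants. The bound is uniform over all the other weights.

Our contributions are the following. Here $n$ is the number of vertices, and $K$ bounds
the weights, their reciprocals and their densities.
\begin{itemize}
\item Robust independence. Any $2\Delta$ hitting-time laws are linearly independent
with margin $(nK)^{-O(\Delta^3)}$, unless Hall's condition forces an exact dependence
(Section~\ref{sec:independence}).
\item Reconstruction. For fixed $\Delta$, the edge set of every graph of degree at most
$\Delta$ is recovered from $(nK)^{O(\Delta^3)}$ hitting times by linear programming
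(Theorem~\ref{thm:learn}).
\item A gap for the Fisher metric. On graphs without small Hall violators, the metric
vanishes only on rescalings of the weights and is at least $(nK)^{-O(\Delta^3)}$
transversally to them (Theorem~\ref{thm:fisher}).
\item Converses. Some noise is necessary, estimating the walk can require
$n^{\Delta/2-O(1)}$ samples, and one seed contributes only $O(\log^2 n)$ Fisher
eigenvalues above any inverse-polynomial level (Section~\ref{sec:examples}).
\end{itemize}

\paragraph{Paper organization.}
Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:independence} proves
robust independence, and Section~\ref{sec:geometry} derives reconstruction and the
Fisher gap from it. Section~\ref{sec:examples} gives the converses, and
Section~\ref{sec:conclusion} discusses what remains open. Auxiliary proofs are in the
appendix.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
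Let $G=(V,E)$ be a simple connected graph on $n\ge3$ vertices with a labeled vertex
$o$. Every vertex of $S=V\setminus\{o\}$ has degree at most $\Delta$, where
$2\le\Delta\le n$. The degree of $o$ is unrestricted, so a whole labeled class can be
treated by contracting it to $o$. We write $C,c$ for positive absolute constants and
$C_\Delta,c_\Delta$ for positive constants that depend only on $\Delta$. Their values
may change from line to line.

Positive weights $w_e$ define the adjacency matrix $A$, the degrees
$d_v=\sum_iw_{vi}$, the matrix $D=\operatorname{diag}(d_v)$ and the walk $P=D^{-1}A$.
Let $M$ be the restriction of $P$ to $S$. Let $T(v)$ be the hitting time of $v$, and
$T=T(o)$. For a starting vertex, or \emph{seed}, $q$ and $|z|\ge1$, put
\[
p_q(t)=\Pr\nolimits_q\{T=t\},\qquad f_q(z)=\E_q z^{-T}.
\]
Then $f_o=1$, and conditioning on the first step gives
\begin{equation}\label{eq:step}
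z f_q(z)=\sum_{v\in V}P(q,v)f_v(z),\qquad q\in S.
\end{equation}
Equivalently, $Q(z)(f_v(z))_{v\in S}=(w_{vo})_{v\in S}$, where $Q(z)$ is the
restriction of $zD-A$ to $S$.

\subsection{Smoothed log-linear weights}
\begin{definition}
Let $K\ge2$ be an integer. The weights are \emph{$K$-smoothed} if they are independent,
take values in $[1/K,K]$, and have densities bounded by $K$.
\end{definition}
For example, take $w_e=w_e^{(0)}\exp(\theta\phi_e)$ with independent features $\phi_e$
uniform on $[-1,1]$, as in the experiments of~\cite{kimura}. If the base weights lie in
$[n^{-C},n^C]$ and $n^{-C}\le|\theta|\le1$, then $K$ can be taken polynomial in $n$.

Set $\Lambda=nK$ and $H=\Lambda^3$. A connected subgraph with weights in $[1/K,K]$ has
total weight at most $\Delta nK$ and effective resistances at most $nK$. By the commute
time identity~\cite{lp},
\begin{equation}\label{eq:H}
\text{all mean hitting times in such a subgraph are at most }2\Delta n^2K^2\le H.
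\end{equation}
In particular $\Pr_q\{T>t\}\le2^{-\lfloor t/(2H)\rfloor}$. We evaluate the laws on the
grid
\[
z_j=1+\frac{j}{2JH},\qquad j=1,\dots,J,\qquad J=2\Delta(4\Delta+1).
\]

\subsection{Fisher information}
For $\bm u\in\R^E$, a dot denotes the derivative along $w_e\exp(\theta u_e)$ at
$\theta=0$. The Fisher form of the seed $q$ and the aggregate form are
\[
F_q[\bm u]=\sum_{t:\,p_q(t)>0}\frac{\dot p_q(t)^2}{p_q(t)},\qquad
g[\bm u]=\sum_{q\in S}F_q[\bm u].
\]
Up to normalization, $g$ is the aggregated metric of~\cite{kimura}. We have
$\dot P(q,v)=P(q,v)\bigl(u_{qv}-\sum_iP(q,i)u_{qi}\bigr)$, so summing over paths gives
\begin{equation}\label{eq:score}
|\dot p_q(t)|\le2t\|\bm u\|_\infty p_q(t),\qquad
F_q[\bm u]\le2\|\bm u\|_\infty\sum_t t\,|\dot p_q(t)|.
\end{equation}
By Cauchy--Schwarz,
\begin{equation}\label{eq:CS}
\Bigl|\sum_t\psi(t)\dot p_q(t)\Bigr|\le\sqrt{F_q[\bm u]}\qquad
\text{whenever }|\psi|\le1.
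\end{equation}
Let $\mathcal N$ be the space of vectors $\bm u$ that, for each component of $G-o$, are
constant on the edges meeting that component. Such directions do not change the walk
before time $T$, so $g$ vanishes on $\mathcal N$.

It is stated in~\cite{kimura} that each $F_q$ has rank one. This fails in general, and
we do not use it. On the path $o,q,v,v'$, the probabilities $P(q,o)$ and $P(v,q)$ vary
independently, while $p_q(1)=P(q,o)$ and $p_q(3)=(1-P(q,o))P(v,q)P(q,o)$. Thus $F_q$
has rank two. Proposition~\ref{prop:seeds} gives a valid low-rank statement.

\subsection{Matchable sets and ambiguous vertices}
Some laws are linearly dependent for all weights. For instance, two leaves with a
common neighbour have the same law.
\begin{definition}
A set $U\subseteq S$ is \emph{matchable} if there is an injection $\sigma\colon U\to V$
with $\sigma(v)$ adjacent to $v$ for every $v\in U$. A vertex is \emph{ambiguous} if it
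belongs to an inclusion-minimal non-matchable set of size at most $2\Delta$.
\end{definition}
If $U$ is not matchable, Hall's theorem gives a subset with fewer neighbours than
elements. Its rows of $P$ are linearly dependent, so by~\eqref{eq:step} the functions
$f_v$, $v\in U$, are linearly dependent. Regular graphs, and graphs with a matching
that covers $S$, have no ambiguous vertices. For other graphs we use the following form
of a standard fact of matching theory~\cite{lovasz}, proved in
Appendix~\ref{app:amb}.

\begin{lemma}\label{lem:amb}
No edge joins two ambiguous vertices.
\end{lemma}

\section{Robust Independence of Hitting-Time Laws}\label{sec:independence}
In this section we show that Hall's condition is the only obstruction to independence,
even at inverse-polynomial precision.

\begin{theorem}\label{thm:indep}
Let the weights be $K$-smoothed, let $0<\delta<1$, and put
$\eta=c_\Delta(\delta/\Lambda)^{C\Delta^3}\le1$ for suitable constants. With
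probability at least $1-\delta$, every $\alpha\in\R^S$ with at most $2\Delta$ nonzero
entries satisfies
\[
\max_{j\le J}\Bigl|\sum_{i\in S}\alpha_if_i(z_j)\Bigr|\ge\eta\,|\alpha_v|
\qquad\text{for every non-ambiguous }v\in S.
\]
\end{theorem}

\subsection{Reduction to matchable sets}
We will show that each nonempty matchable $U$ with $|U|\le2\Delta$ satisfies
\begin{equation}\label{eq:goal}
\max_{j\le J}\Bigl|\sum_{i\in U}\alpha_if_i(z_j)\Bigr|\ge\eta\|\alpha\|_\infty
\qquad\text{for all }\alpha\in\R^U
\end{equation}
with probability at least $1-\delta n^{-2\Delta}$.

This implies the theorem. By a union bound we may assume~\eqref{eq:goal} for all such
$U$. Let $v$ be a non-ambiguous vertex in the support of $\alpha$, and let $U_0$ be a
maximal matchable subset of $\operatorname{supp}\alpha\setminus\{v\}$. Then
$U_0\cup\{v\}$ is matchable, since a minimal non-matchable subset of it would contain
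$v$. For any other $i$ in the support, $U_0\cup\{i\}$ is not matchable, so its
functions are dependent. Those of $U_0$ are independent by~\eqref{eq:goal}, so $f_i$
lies in their span. We can therefore rewrite $\sum_i\alpha_if_i$ as a combination over
$U_0\cup\{v\}$ without changing the coefficient of $f_v$, and apply~\eqref{eq:goal}.

For the rest of the section, fix a matchable $U$ and an injection $\sigma$.

\subsection{Cells and templates}
The arcs $v\to\sigma(v)$ form disjoint cycles inside $U$ and paths whose last vertex is
outside $U$. Keep the odd cycles. Split each even cycle into disjoint edges, a cycle of
length two being a single edge. Along each path, pair consecutive vertices starting
from the first, and discard the last vertex if it is unpaired. If one pair contains
$o$, delete $o$ from it.

We obtain at most $2\Delta$ disjoint subgraphs of $G-o$, called \emph{cells}. Each is
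an edge or an odd cycle with at most $2\Delta$ vertices, except for at most one
\emph{special} cell, which is a single neighbour of $o$. The set $W$ of their vertices
contains $U$, and $|W|\le4\Delta$. It suffices to prove~\eqref{eq:goal} with $W$ in
place of $U$.

Let $B$ be a non-special cell with an additional exit edge at a vertex $a\in B$. A
\emph{template} is a choice of positive weights on the edges of $B$ and on the exit
edge. For $v\in B$, let $r_v(z)=\E_v z^{-T'}$, where $T'$ is the time at which the walk
on this small weighted graph first crosses the exit edge.

\begin{lemma}\label{lem:templates}
There are $4\Delta+1$ templates, depending only on $\Delta$ and the shape of $(B,a)$,
whose functions $r_v^{(l)}$ satisfy
\[
\max_{j\le J}\Bigl|\sum_{l=0}^{4\Delta}\sum_{v\in B}\alpha_{lv}r^{(l)}_v(z_j)\Bigr|
\ge c_\Delta H^{-J}\|\alpha\|_2\qquad\text{for all real }(\alpha_{lv}).
\]
\end{lemma}

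\begin{proof}
Let $\Gamma$ be a symmetric matrix that is positive on the edges of $B$ and zero
elsewhere, with spectral radius less than one. Put $x=(I-\Gamma)^{-1}e_a$, a positive
vector. Give the edge $iv$ the weight $\Gamma_{iv}x_ix_v$, and the exit edge the weight
$x_a$. Then $d_v=x_v^2$, and the first-step equations give
\[
r_v(z)=x_v^{-1}\,(zI-\Gamma)^{-1}(v,a).
\]
These functions are linearly independent when $e_a$ is a cyclic vector of $\Gamma$. For
an edge this always holds. For a cycle it holds when one edge at $a$ has entry zero,
because $a$ is then the end of a path. Hence it holds when that entry is small and
positive. Fix such a $\Gamma$.

The matrix $\Gamma$ is nonsingular. Its determinant is minus a square for an edge, and
twice the product of the edge entries for an odd cycle. So we can choose $4\Delta+1$
multiples $s_l\Gamma$, $0<s_l\le1$, with pairwise disjoint spectra, and we use their
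templates. The resulting functions vanish at infinity, and different templates have no
pole in common. Thus all $(4\Delta+1)|B|\le J$ functions are linearly independent.

Write a combination of them over the denominator $\prod_l\det(zI-s_l\Gamma)$, which
lies in $(0,3^J]$ on the grid. The numerator has degree less than $J$, and by
independence it has a coefficient of size at least $c_\Delta\|\alpha\|_2$. Lagrange
interpolation at the $J$ grid points bounds each coefficient by $C_\Delta H^J$ times
the largest absolute value of the numerator on the grid.
\end{proof}

\subsection{A degenerate weighting}
Let $E_W$ be the set of edges of $G$ that meet $W$, so $|E_W|\le4\Delta^2$. Condition on
all weights outside $E_W$. We regard the weights on $E_W$ as variables $x$, and study
them along a curve that leaves the support of their distribution.

Call the cells and the components of $G-W$ \emph{blocks}. The block containing $o$ is
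the \emph{root}. Contract every block to a point, and choose edges of $G$ that form a
spanning tree of the result. If there is a special cell, include its edge to $o$. Each
non-root block $B$ has a depth $h(B)\ge1$ and a tree edge $e_B=\{a_B,a'_B\}$, where
$a_B\in B$ and $a'_B$ lies in the parent block. Distinct components of $G-W$ are not
adjacent. Hence every $e_B$ belongs to $E_W$, and a path from the root contains at most
$4\Delta+1$ blocks.

For $\xi>0$ define $x(\xi)$ as follows.
\begin{itemize}
\item For a non-special cell $B$, give its edges and $e_B$ the weights of a template
from Lemma~\ref{lem:templates}, multiplied by $\xi^{h(B)}$. The template is chosen
below.
\item For every other non-root block $B$, give $e_B$ the weight $\xi^{h(B)}$.
\item Give all remaining edges of $E_W$ weight zero.
\end{itemize}
Call a block \emph{light} if it is a cell or a one-vertex non-root component, and
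\emph{heavy} otherwise. For a light block, let $Q_B(z)$ be the restriction to $B$ of
the matrix $zD-A$ of the weighted graph $B+e_B$ at $\xi=1$. For a heavy block, let
$Q_B(z)$ be the matrix $zD-A$ of $B$ alone, with the row and column of $o$ removed if
$B$ is the root.

Fix a grid point $z$ and let $\xi\to0$. The edge $e_B$ separates $B$ from $o$, so
\[
f_v(z)=f_{a'_B}(z)\;\E_v z^{-T(a'_B)},\qquad v\in B.
\]
From any vertex of $S$, the probability of stepping into a child of its block is
$O(\xi)$. Since $z>1$, dominated convergence gives the following limits.
\begin{itemize}
\item In the root, $f_v(z)$ tends to its value for the walk on the root alone. This
lies in $[1/2,1]$, by~\eqref{eq:H} and Jensen's inequality.
\item In a light block, $\E_vz^{-T(a'_B)}$ tends to $r_v(z)\in[c_\Delta,1]$. For a
one-vertex block, $r_v(z)=1/z$.
\item In a heavy non-root block, with $P_B$ and $d^B$ the walk and the degrees of $B$
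alone,
\[
\xi^{-h(B)}\E_vz^{-T(a'_B)}\longrightarrow
\frac1{d^B_{a_B}}\sum_{t\ge0}z^{-t-1}P_B^t(v,a_B)
\in\Bigl[\frac1{4\Delta K},\,2JHK\Bigr].
\]
For the lower bound, keep only the first visit to $a_B$ and use~\eqref{eq:H}.
\end{itemize}
Multiplying along the tree, we find integers $m_v$, independent of $z$, such that
$\xi^{-m_v}f_v(z)$ has a limit $f_v^*(z)$. On a cell $B$ it has the form
\begin{equation}\label{eq:limit}
f^*_v(z)=\Psi_B(z)\,r_v(z),\qquad
\Psi_B(z_j)\ge c_\Delta\Lambda^{-C\Delta}\quad(j\le J).
\end{equation}
The factor $\Psi_B=f^*_{a'_B}$ involves only the templates of the proper ancestors of
$B$.

We also need the limit of $\chi(x,z)=\det Q(z)$. Divide the rows of each light block $B$
by $\xi^{h(B)}$. The resulting matrix converges to a block triangular matrix with
diagonal blocks $Q_B(z)$. Hence, for an integer $m$ independent of $z$,
\begin{equation}\label{eq:chi}
\xi^{-m}\chi(x(\xi),z)\longrightarrow\chi^*(z)=\prod_B\det Q_B(z)>0.
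\end{equation}
This limit is not much smaller than the determinant at the actual weights:
\begin{equation}\label{eq:compare}
\chi(x,z_j)\le C_\Delta\Lambda^{C\Delta^2}\chi^*(z_j)
\qquad\text{for }x\in[1/K,K]^{E_W},\ j\le J.
\end{equation}
To prove this, note that $Q(z_j)$ is positive definite. The light blocks contain at most
$4\Delta+4\Delta^2$ vertices, each with diagonal entry at most $2\Delta K$. By the
Hadamard--Fischer inequality, deleting these rows and columns decreases the determinant
by a factor of at most $(2\Delta K)^{4\Delta+4\Delta^2}$. The remaining matrix is
$Q^\circ+X$. Here $Q^\circ$ is the direct sum of the heavy $Q_B(z_j)$, so
$Q^\circ\succeq K^{-1}(z_j-1)I$. The matrix $X$ is diagonal and nonnegative, with rank
at most $4\Delta^2$ and entries at most $2\Delta K$. Therefore
\[
\det(Q^\circ+X)\le(1+4\Delta JHK^2)^{4\Delta^2}\det Q^\circ .
\]
Finally, the product of $\det Q_B(z_j)$ over the light blocks is at least $c_\Delta$.
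This gives~\eqref{eq:compare}.

\subsection{Choosing the templates}
Identify a function with its vector of grid values in Euclidean $\R^J$. Order the cells
so that the special cell, if any, comes first and ancestors precede descendants. The
vector of the special cell is $(1/z_j)_j$, which has norm at least $1/2$.

Suppose that templates have been chosen for the cells before a non-special cell $B$.
This fixes $\Psi_B$. It also fixes the span $Z$ of the earlier vectors $f_v^*$, and
$\dim Z\le4\Delta$. By Lemma~\ref{lem:templates} and~\eqref{eq:limit}, there is
$\gamma=c_\Delta\Lambda^{-C\Delta^2}\le1/2$ such that
\begin{equation}\label{eq:gamma}
\Bigl\|\Psi_B\sum_{l,v}\alpha_{lv}r_v^{(l)}\Bigr\|_2
\ge\sqrt{4\Delta+1}\,\gamma\|\alpha\|_2\qquad\text{for all }\alpha.
\end{equation}
We claim that some template $l$ satisfies
\begin{equation}\label{eq:transversal}
\dist\Bigl(\Psi_B\sum_{v\in B}\alpha_vr_v^{(l)},\,Z\Bigr)\ge\gamma\|\alpha\|_2
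\qquad\text{for all }\alpha\in\R^B.
\end{equation}
Otherwise, each $l$ has a unit vector $\alpha^{(l)}$ whose combination is at distance
less than $\gamma$ from some $\zeta_l\in Z$. There are $4\Delta+1$ vectors $\zeta_l$, so
$\sum_l\beta_l\zeta_l=0$ for a unit vector $\beta$. The unit vector with entries
$\alpha_{lv}=\beta_l\alpha_v^{(l)}$ then violates~\eqref{eq:gamma}.

Choose a template satisfying~\eqref{eq:transversal} for each cell in turn. Every vector
$f_v^*$, $v\in W$, is then at distance at least $\gamma$ from the span of its
predecessors, so these vectors span a parallelepiped of volume at least
$\gamma^{4\Delta}$. By the Cauchy--Binet formula, there is a set $\mathcal I$ of $|W|$
grid indices with
\begin{equation}\label{eq:minor}
\bigl|\det[f_v^*(z_j)]_{v\in W,\,j\in\mathcal I}\bigr|\ge c_\Delta\Lambda^{-C\Delta^3}.
\end{equation}
The templates and $\mathcal I$ depend only on the conditioned weights.

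\subsection{Return to the random weights}
For a polynomial $\Phi$, let $\|\Phi\|$ be the largest absolute value of a coefficient.
The next lemma is an elementary relative of the Carbery--Wright inequality~\cite{cw},
proved in Appendix~\ref{app:ball}.

\begin{lemma}\label{lem:ball}
Let $\Phi\ne0$ be a real polynomial in $\ell$ variables, of degree at most $d\ge1$ in
each. If $x$ is $K$-smoothed, then
$\Pr\{|\Phi(x)|\le s\|\Phi\|\}\le(6K^2)^\ell s^{1/(2d)}$ for all $s>0$.
\end{lemma}

Define
\[
\Phi(x)=\det[f_v(z_j)]_{v\in W,\,j\in\mathcal I}\ \prod_{j\in\mathcal I}\chi(x,z_j).
\]
By Cramer's rule, $\chi(x,z_j)f_v(z_j)$ is a determinant in which each variable occurs
linearly and in at most two rows. Hence $\Phi$ is a polynomial in at most $4\Delta^2$
variables, of degree at most $8\Delta$ in each.

By~\eqref{eq:limit}, \eqref{eq:chi} and~\eqref{eq:minor}, the lowest nonzero coefficient
of the one-variable polynomial $\Phi(x(\xi))$ is
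$\det[f_v^*(z_j)]\prod_{j\in\mathcal I}\chi^*(z_j)$. This coefficient has absolute value
at most $C_\Delta\|\Phi\|$, because the template weights and the number of monomials
are bounded in terms of $\Delta$. Thus
\[
\|\Phi\|\ge c_\Delta\Lambda^{-C\Delta^3}\prod_{j\in\mathcal I}\chi^*(z_j).
\]
Apply Lemma~\ref{lem:ball} with $d=8\Delta$ and
$s=\bigl(\delta n^{-2\Delta}(6K^2)^{-4\Delta^2}\bigr)^{16\Delta}$, and divide by
$\prod_{j\in\mathcal I}\chi(x,z_j)$ using~\eqref{eq:compare}. With conditional
probability at least $1-\delta n^{-2\Delta}$, the actual weights satisfy
\[
\bigl|\det[f_v(z_j)]_{v\in W,\,j\in\mathcal I}\bigr|
\ge c_\Delta(\delta/\Lambda)^{C\Delta^3}.
\]
This matrix has order at most $4\Delta$ and entries in $[0,1]$. Its least singular value
is therefore at least $(4\Delta)^{-4\Delta}$ times the absolute value of its
determinant. This proves~\eqref{eq:goal} for every value of the conditioned weights,
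and completes the proof of Theorem~\ref{thm:indep}.\qed

\section{Reconstruction and the Fisher Geometry of DRWs}\label{sec:geometry}
We now apply Theorem~\ref{thm:indep} to the rows of $P$ and to their derivatives. Both
arguments use the identity
\begin{equation}\label{eq:regression}
y_q(z):=\E_q\bigl[z^{1-T}\mathbf 1\{T\ge2\}\bigr]=\sum_{v\in S}P(q,v)f_v(z).
\end{equation}

\subsection{Recovering the graph}
The estimator is given $V$, $o$, $\Delta$, $K$, $\delta$, and $N$ independent hitting
times from each $q\in S$. It has no other information about $E$. Put
$\tau=\sqrt{\log(4n(2J+1)/\delta)/(2N)}$.
\begin{enumerate}
\item Form the empirical means $\hat f_q(z_j)$ and $\hat y_q(z_j)$. Let $\hat P(q,o)$
be the observed frequency of $T=1$ from $q$.
\item Call $a\in[0,1]^S$ \emph{feasible for $q$} if it has at most $\Delta$ nonzero
entries, $\sum_va_v\le1$, and
$|\hat y_q(z_j)-\sum_va_v\hat f_v(z_j)|\le2\tau$ for all $j$.
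\item For $v\in S$, let $\hat P(q,v)$ be the minimum of $a_v$ over all vectors feasible
for $q$, or zero if there are none.
\item Output every pair $\{q,v\}$ for which $\hat P(q,v)>0$, with $q\in S$ and $v\in V$.
\end{enumerate}
Enumerating supports reduces step 3 to at most $n^{\Delta+2}$ linear programs, each
with at most $\Delta$ variables and $O(\Delta^2)$ constraints.

\begin{theorem}\label{thm:learn}
Let $G$ be any simple connected graph whose vertices other than $o$ have degree at most
$\Delta$, and let its weights be $K$-smoothed. Let $0<\varepsilon,\delta<1$ and
\[
N\ge C_\Delta\,(nK/\delta)^{C\Delta^3}\varepsilon^{-2}.
\]
With probability at least $1-\delta$ over the weights and the samples, the output is
exactly $E$, and $|\hat P(q,v)-P(q,v)|\le\varepsilon$ for every $q\in S$ and every
non-ambiguous $v\in V$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:indep} with $\delta/2$. By Hoeffding's inequality, with
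probability at least $1-\delta/2$ all the empirical quantities in step 1 have error at
most $\tau$. Assume both events. The choice of $N$ gives
$4\tau/\eta<\min\{\varepsilon,1/(\Delta K^2)\}$.

By~\eqref{eq:regression}, the true row $(P(q,v))_{v\in S}$ is feasible for $q$. So
$\hat P(q,v)\le P(q,v)$ for $v\in S$, and no false edge inside $S$ is output. Every
feasible $a$ satisfies
\[
\max_j\Bigl|\sum_{v\in S}\bigl(a_v-P(q,v)\bigr)f_v(z_j)\Bigr|\le4\tau,
\]
and the coefficient vector here has at most $2\Delta$ nonzero entries. Hence
$\hat P(q,v)\ge P(q,v)-4\tau/\eta$ for every non-ambiguous $v\in S$.

Transition probabilities from $S$ along edges are at least $1/(\Delta K^2)$, and every
edge has a non-ambiguous endpoint by Lemma~\ref{lem:amb}. So every edge inside $S$ is
output. Finally, $\hat P(q,o)$ is within $\tau$ of $P(q,o)$, and it vanishes when $q$ is
not adjacent to $o$.
\end{proof}

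\subsection{A spectral gap for the Fisher metric}
\begin{theorem}\label{thm:fisher}
On the event of Theorem~\ref{thm:indep}, every $\bm u\in\R^E$ satisfies
$|\dot P(q,v)|\le2\eta^{-1}\sqrt{g[\bm u]}$ for all $q\in S$ and all non-ambiguous
$v\in V$. If $G$ has no ambiguous vertex, then the null space of $g$ is $\mathcal N$,
and
\[
g[\bm u]\ge\lambda\min_{\bm u'\in\mathcal N}\|\bm u-\bm u'\|_\infty^2,\qquad
\lambda=\Bigl(\frac{\eta}{4\Delta nK^2}\Bigr)^2.
\]
\end{theorem}

\begin{proof}
Differentiating~\eqref{eq:regression} gives
\[
\sum_{v\in S}\dot P(q,v)f_v(z_j)=\dot y_q(z_j)-\sum_{v\in S}P(q,v)\dot f_v(z_j).
\]
By~\eqref{eq:CS}, the right side has absolute value at most $2\sqrt{g[\bm u]}$.
Theorem~\ref{thm:indep} gives the first claim for $v\in S$. For $v=o$ it follows
from~\eqref{eq:CS}, since $P(q,o)=p_q(1)$.

If no vertex is ambiguous, the formula for $\dot P$ shows that
$|u_e-u_{e'}|\le4\Delta K^2\eta^{-1}\sqrt{g[\bm u]}$ whenever $e$ and $e'$ share a
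vertex of $S$. Two edges that meet the same component of $G-o$ are linked by fewer than
$n$ such steps.
\end{proof}

\paragraph{Interpretation for DRWs.}
Suppose that $G-o$ is connected and no vertex is ambiguous, so that $\mathcal N$
consists of the constant vectors.
\begin{itemize}
\item On the event of Theorem~\ref{thm:indep}, the Fisher form has rank $|E|-1$. Global
rescaling is the only direction that the hitting times fail to detect.
\item The closed-form DRW betweenness $B_L$ of~\cite[Eq.~(3)]{kimura}, for any class, is
a sum of probabilities of paths of length at most $L$. It is unchanged by rescaling, so
$|\dot B_L|\le2LB_L\sqrt{g[\bm u]/\lambda}$. Its gradient therefore has a finite,
polynomially bounded Fisher norm. Norms of this kind define the sensitivity score
proposed in~\cite{kimura}.
\end{itemize}

\section{Illustrative Examples: Limits of Recovery}\label{sec:examples}
This section shows why the theorems need noise, bounded degree and many seeds.

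\paragraph{Unperturbed weights.}
Take a complete binary tree of depth at least three with root $o$. Add any $2$-regular
graph on its leaves, and give all edges weight one. The maximum degree is three. The
depth of the walk is a Markov chain that does not depend on the added graph. All these
graphs therefore have the same hitting-time law from every seed, and no amount of data
determines $E$.

\paragraph{Ambiguous vertices.}
If two leaves in $S$ share a neighbour, all laws depend on their two edge weights only
through the sum. So the exception in Theorem~\ref{thm:learn} cannot simply be dropped,
although both edges are found.

\paragraph{Growing degree.}
Take a path from $o$ to a vertex $q$, and attach to $q$ a further $\Delta-1$ paths of two
edges each. This tree has no ambiguous vertices.

\begin{proposition}\label{prop:degree}
Let $\Delta\ge3$, let this tree have $n\ge4\Delta$ vertices, and let its weights be
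independent and uniform on $[1/4,4]$. Suppose that $N\le c_\Delta n^{\Delta/2-13}$
hitting times are observed from every seed. Then any estimator, even one that knows the
tree, has error at least $c_\Delta$ in some entry $P(q,v)$ with probability at least
$c_\Delta$.
\end{proposition}

\paragraph{Few seeds.}
The next bound holds for every graph and needs no randomness. It is an instance of the
spectral decay studied in~\cite{bt}.

\begin{proposition}\label{prop:seeds}
Let the weights lie in $[1/K,K]$. For each seed $q$ and integer $k\ge0$, there is a
subspace of $\R^E$ of codimension at most $Ck\log\Lambda$ on which
$F_q[\bm u]\le\Lambda^C2^{-k}\|\bm u\|_2^2$. Consequently, if $G-o$ is connected, the
sum of the Fisher forms of any $s$ seeds has least eigenvalue on $\mathcal N^\perp$ at
most
\[
\Lambda^C\exp\Bigl(-\frac{cn}{s\log\Lambda}\Bigr).
\]
\end{proposition}
The two propositions are proved in Appendices~\ref{app:degree} and~\ref{app:seeds}.

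\paragraph{Takeaway.}
When $K$ is polynomial in $n$, one seed detects only $O(\log^2n)$ directions at
inverse-polynomial precision. Under the hypotheses of Theorem~\ref{thm:fisher}, the
seeds together detect every direction outside $\mathcal N$ at such a precision.

\section{Conclusion and Discussion}\label{sec:conclusion}
Hitting times to one labeled vertex determine the edge set of every bounded-degree graph
with smoothed weights, using polynomially many samples and $O(\Delta^2)$ summary
statistics per vertex. In the absence of small Hall violators they also determine the
walk, and the Fisher metric of the DRW model is polynomially well conditioned modulo
rescaling.

\paragraph{Limitations and scope.}
We have not determined the optimal exponent. For estimating transition probabilities it
lies between $\Delta/2-O(1)$ and $O(\Delta^3)$, and our lower bound does not address
recovery of the edge set alone. The bounds are too large to recommend the estimator in
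practice. We start walks at every vertex, so we do not settle the stability question
of~\cite{bill}, where some vertices are hidden. Transition probabilities into ambiguous
vertices are not estimated, although reversibility may determine some of them. If the
labeled class has several vertices, the recovered graph is the one in which that class
is contracted.

\appendix
\section{Technical Details}

\subsection{Proof for Lemma~\ref{lem:amb}}\label{app:amb}
For $X\subseteq S$, let $\mathsf N(X)\subseteq V$ be the set of vertices with a neighbour
in $X$, and put $\kappa(X)=|X|-|\mathsf N(X)|$. The function $\kappa$ is supermodular.
Let $X$ be an inclusion-minimal maximizer of $\kappa$.

If $U$ is a minimal non-matchable set, Hall's theorem gives $\kappa(U)>0$, while
$\kappa\le0$ on its proper subsets. Since
\[
\kappa(U\cap X)\ge\kappa(U)+\kappa(X)-\kappa(U\cup X)>0,
\]
we have $U\subseteq X$. So $X$ contains every ambiguous vertex.

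Let $Y=X\cap\mathsf N(X)$. A vertex of $X\setminus Y$ has no neighbour in $X$, so
$\mathsf N(X\setminus Y)\subseteq\mathsf N(X)\setminus Y$. This gives
$\kappa(X\setminus Y)\ge\kappa(X)$. By minimality $Y$ is empty, so $X$ spans no
edge.\qed

\subsection{Proof for Lemma~\ref{lem:ball}}\label{app:ball}
First let $\ell=1$, and write $\Phi(x)=a\prod_i(x-\rho_i)$ with complex roots $\rho_i$.
Then $\|\Phi\|\le|a|\prod_i(1+|\rho_i|)$. For any complex $\rho$, the density bound gives
$\E|x-\rho|^{-1/2}\le1+4K$. Since $1+|\rho|\le|x-\rho|+1+K$,
\[
\E\Bigl(\frac{1+|\rho|}{|x-\rho|}\Bigr)^{1/2}\le1+\sqrt{1+K}\,(1+4K)\le6K^2.
\]
There are at most $d$ roots, so H\"older's inequality yields
$\E|\Phi(x)|^{-1/(2d)}\le6K^2\|\Phi\|^{-1/(2d)}$.

In general, expand $\Phi$ in powers of its last variable, and choose a coefficient
polynomial $\Phi_1$ with $\|\Phi_1\|=\|\Phi\|$. Conditioning on the other variables gives
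$\E|\Phi|^{-1/(2d)}\le6K^2\,\E|\Phi_1|^{-1/(2d)}$. By induction,
$\E|\Phi|^{-1/(2d)}\le(6K^2)^\ell\|\Phi\|^{-1/(2d)}$. Markov's inequality finishes the
proof.\qed

\subsection{Proof for Proposition~\ref{prop:degree}}\label{app:degree}
Here $K=4$ and $H=64n^3$. Write the attached paths as $q,a_i,b_i$ for
$1\le i\le\Delta-1$, and put $w_i=w_{qa_i}$ and $\beta_i=P(a_i,b_i)$. Let $\Omega$ be the
event that all weights on these paths lie in $[1,2]$. Then $\Pr(\Omega)\ge c_\Delta$, and
$\beta_i\in[1/3,2/3]$ on $\Omega$.

Choose $y\in\R^{\Delta-1}$ with $\|y\|_\infty=1/2$, measurably as a function of $\beta$,
such that $\sum_iy_i/(x-\beta_i)$ vanishes to order at least $\Delta-2$ at $x=1$. This
imposes $\Delta-2$ homogeneous linear conditions, so it is possible. Comparing
numerators gives
\begin{equation}\label{eq:vanish}
\sum_i\frac{y_i}{x-\beta_i}=\frac{(\sum_iy_i)(x-1)^{\Delta-2}}{\prod_i(x-\beta_i)}.
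\end{equation}
For $w\in\Omega$ and $0\le\theta\le1$, obtain $w(\theta)$ by multiplying both weights of
the $i$th attached path by $1+\theta y_i/w_i$. All weights stay in $[1/4,4]$, and only
the row of $q$ in $P$ changes. Dots now denote derivatives along this curve. Its
logarithmic velocity $\bm u$ satisfies $\|\bm u\|_\infty\le1$.

We have $f_{a_i}=f_q\,(1-\beta_i)z/(z^2-\beta_i)$. Differentiating~\eqref{eq:step}
therefore gives
\[
(zI-M)\dot f=\frac{e_q}{d_q}\sum_iy_i(f_{a_i}-zf_q)
=-\frac{z(z^2-1)f_q}{d_q}\Bigl(\sum_i\frac{y_i}{z^2-\beta_i}\Bigr)e_q .
\]
Let $|z|=1$. By~\eqref{eq:H}, $\|(zI-M)^{-1}\|_\infty\le H$. Starting from $q$, the time
$T$ is a sum of at least $n/2$ independent passage times along the long path. Each takes
both of the values $1$ and $3$ with probability at least $c_\Delta$. Since
$|1+z^2|\le2-|z^2-1|^2/4$, it follows that
$|f_q(z)|\le\exp(-c_\Delta n|z^2-1|^2)$. Together with~\eqref{eq:vanish}, this gives
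\[
|\dot f_v(z)|\le C_\Delta H|z^2-1|^{\Delta-1}e^{-c_\Delta n|z^2-1|^2}
\le C_\Delta Hn^{-(\Delta-1)/2}.
\]
The Fourier coefficients $\dot p_v(t)$ obey the same bound. Use it in~\eqref{eq:score}
for $t\le nH$. For larger $t$, use $|\dot p_v(t)|\le2tp_v(t)$ and the tail bound
following~\eqref{eq:H}. Summing over the seeds gives
$g[\bm u]\le C_\Delta n^{13-\Delta/2}$ along the whole curve.

The full sample has Fisher information $Ng[\bm u]$. By Cauchy--Schwarz, the total
variation distance between its laws at $w$ and $w(1)$ is at most
$\frac12\int_0^1\sqrt{Ng[\bm u]}\,d\theta$. This is at most $1/4$ under the stated bound
on $N$. On the other hand, let $q'$ be the neighbour of $q$ on the long path. One of the
ratios $P(q,a_i)/P(q,q')$ changes by at least $1/8$. All transition probabilities along
edges are at least $1/(16\Delta)$, so some entry of the row of $q$ changes by more than
$2\varepsilon_\Delta$, for a constant $\varepsilon_\Delta>0$.

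Let $\pi(w)$ be the probability, given the weights $w$, that the estimator has error at
least $\varepsilon_\Delta$ in this row. Then $\pi(w)+\pi(w(1))\ge3/4$ on $\Omega$. In the
coordinates $w_i$ and $\rho_i=w_{a_ib_i}/w_i$, the map $w\mapsto w(1)$ fixes $\rho$ and
translates $(w_i)$ by a function of $\rho$. The density of the weights in these
coordinates is proportional to $\prod_iw_i$, which the map decreases by a factor of at
most $2^\Delta$. Hence $\E[\pi(w(1));\Omega]\le2^\Delta\E\pi(w)$. We conclude that
$(1+2^\Delta)\E\pi(w)\ge\frac34\Pr(\Omega)$.\qed

\subsection{Proof for Proposition~\ref{prop:seeds}}\label{app:seeds}
Conjugation by $D^{1/2}$ makes $M$ symmetric. Thus $M=\sum_i\mu_i\Pi_i$ with real
$\mu_i$ and rank-one spectral projections $\Pi_i$ whose entries are at most $\Lambda$ in
absolute value. Since $M$ is nonnegative and $\|(I-M)^{-1}\|_\infty\le H$, every $\mu_i$
lies in $\mathcal J=[-1+1/H,\,1-1/H]$. With $R=(P(v,o))_{v\in S}$,
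\[
\dot p_q(t)=e_q^\top M^{t-1}\dot R+\sum_{a=0}^{t-2}e_q^\top M^a\dot MM^{t-2-a}R.
\]
The sum $\sum_a\mu_i^a\mu_j^{t-2-a}$ is the average of $(t-1)\mu^{t-2}$ over $\mu$
between $\mu_i$ and $\mu_j$. So $\dot p_q$ is a signed mixture of the sequences
$(\mu^{t-1})_{t\ge1}$ and their derivatives in $\mu$, with $\mu\in\mathcal J$. The mixing
measures depend linearly on $\bm u$ and have total variation at most
$\Lambda^C\|\bm u\|_\infty$.

Give sequences the norm $\sum_tt|a_t|$. Cover $\mathcal J$ by $O(\log H)$ intervals with
centres $\mu_0\in\mathcal J$ and radii $(1-|\mu_0|)/4$. On the complex disc of twice that
radius, both families of sequences are holomorphic in $\mu$ and have norm at most
$CH^3$. On each interval, the first $k$ terms of their Taylor series therefore
approximate them to within $CH^32^{-k}$. It follows that $\bm u\mapsto\dot p_q$ differs
by at most $\Lambda^C2^{-k}\|\bm u\|_\infty$ from a linear map of rank at most
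$Ck\log\Lambda$. On the kernel of that map, \eqref{eq:score} gives the first claim.

If $G-o$ is connected, then $\dim\mathcal N^\perp=|E|-1\ge n-2$. Take the largest $k$ for
which the sum of the $s$ codimension bounds is less than $n-2$. The $s$ subspaces then
share a nonzero vector of $\mathcal N^\perp$, and evaluating the forms on it gives the
second claim.\qed

\end{document}
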